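# Quickest Change Detection in Heterogeneous Networks with Compromised Sensors: The First-Order Price of Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center must detect a change through $N$ independent heterogeneous sensors with known distributions. At most $F<N/2$ sensors are controlled by an attacker who sees all observations and from whom no key is hidden. Messages arrive under pseudonyms, which are reshuffled within prescribed classes every $\tau$ steps. For a fixed network, average run length to false alarm $\gamma\to\infty$, and $1\le\tau\le\gamma$, we show that the optimal delay in Pollak's sense, over all protocols and message alphabets, is asymptotic to
$$\frac{\log\tau}{I}+\frac{\log(\gamma/\tau)}{J}.$$
Here $I$ is the total Kullback–Leibler divergence of the honest sensors, and $J$ is the least that can remain when each compromised sensor cancels at most one honest sensor of its own class. A 1-bit protocol attains this delay for all compromised sets at once. Anonymity therefore has a first-order price that no bandwidth removes. For full anonymity and the worst compromised set, the price is a factor $(N-F)/(N-2F)$ with identical sensors, and it is unbounded over networks of three heterogeneous sensors. Under Lorden's criterion there is no first-order price.

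## I. Introduction

In quickest change detection (QCD), an observer must announce a change of distribution soon after it occurs while keeping false alarms rare. Lorden [1] measured the delay after the worst pre-change history, a criterion for which Page's CUSUM test [2] is optimal [3]. Pollak [4] instead averaged over the histories that have not yet produced an alarm. For one i.i.d. stream, the two criteria have the same first-order optimum [5].

In a sensor network, the observations reach the decision maker through narrow links. Mei [6] showed that a unanimous vote of local CUSUM tests is first-order optimal with 1-bit messages. Banerjee and Fellouris [7] compared voting and one-shot rules at second order. Fellouris, Bayraktar and Lai [8] allowed $F$ of $N$ identical sensors to be compromised. They obtained the Lorden delay $\log\gamma/((N-2F)I_1)$, where $I_1$ is the Kullback–Leibler divergence (KLD) of one sensor, and Huang, Huang and Lin [9] proved it optimal to first order.

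Messages may also arrive without the identity of their sender. Chen and Wang [10] and Sun *et al.* [11] found optimal tests for unlabeled heterogeneous samples. Li and Huang [12] studied anonymous 1-bit voting in heterogeneous networks, and their simulations suggested a price of anonymity; see also [13]. They left compromised sensors for future work. In an honest network, any such price is of lower order, because Mei's rule is already anonymous.

This leaves two questions. *1) Can anonymity cost a constant factor in delay, however the sensors and the fusion center are designed? 2) For how long must a sender remain recognizable to avoid that cost?*

We answer both for networks of fixed size, under the attacker model of [8], [9] and Pollak's criterion. Theorem 1 gives the optimal first-order delay for every compromised set, every partition into anonymity classes and every pseudonym lifetime $\tau\le\gamma$. Under full anonymity, a compromised sensor withholds its own information and also cancels that of an honest sensor. The lost delay is recovered linearly in $\log\tau/\log\gamma$. In particular, pseudonyms that last any fixed power of the detection delay recover nothing. Theorem 2 treats small false alarm probabilities under a nesting condition, which holds when all sensors are shuffled together. Theorem 3 shows that Lorden's criterion does not register anonymity at first order.

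Several ideas have earlier origins. Our rule limits how often a group may raise a suspicion, as in reputation-based fusion [14] and dispute control [15]. That replaceable names undermine reputation is the theme of [16]. The converse uses Lai's change of measure [5] and a symmetrization in the spirit of [17] and of the reverse attack in [9]. Faulty nodes that run copies of honest code are a classical device [18]. The main new ingredient is an attack whose copies wait for a chance fluctuation of a size tuned to $\tau$.

Section II describes the model and Section III the proposed rule. Section IV states and discusses the results, Section V evaluates them on an example, and Section VI concludes. The main proofs are in the Appendix.

## II. Background

### A. Problem formulation

Sensor $i\in[N]$ observes $X^i_t$, with density $f_i$ for $t\le\nu$ and $g_i$ for $t>\nu$. Observations are independent across sensors and time, and $\nu=\infty$ means that no change occurs. Let $Z^i_t=\log(g_i/f_i)(X^i_t)$ be the log-likelihood ratio (LLR). We assume only that
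$$0<I_i:=D(g_i\|f_i)<\infty .$$

At time $t$, an honest sensor sends
$$U^i_t=\phi^i_t(X^i_1,\dots,X^i_t;\ \omega,Y_1,\dots,Y_{t-1}).$$
Here $\omega$ is a public random seed and $Y_s$ is what the fusion center received at time $s$, so full feedback is allowed. Messages lie in an arbitrary standard Borel space. A sensor may, for example, send its index and all its observations. A *protocol* consists of the encoders $\phi^i_t$ and a stopping time $\rho$ of $(\omega,Y_1,Y_2,\dots)$.

### B. Anonymous links

Fix a partition $\mathcal P$ of $[N]$ into *classes*, and divide time into *epochs* of $\tau$ steps. For each epoch, a permutation $\pi$ is drawn independently and uniformly among those that map every class onto itself. The fusion center is not told $\pi$, and it receives
$$Y_t=\big(U_t^{\pi(1)},\dots,U_t^{\pi(N)}\big).$$
The positions in this vector are called *pseudonyms*.

- One class with $\tau=1$ is the anonymous setting of [12].
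- Singleton classes give the non-anonymous setting.
- Classes equal to the sensor types, with $\tau=1$, reveal only the type of each sender. This is all that the KLD-weighted voting rule of [12] uses.

### C. Compromised sensors and performance metrics

Let $N>2F$ and $\mathfrak H=\{\mathcal D\subseteq[N]:|\mathcal D|\ge N-F\}$. The honest sensors form an unknown set $\mathcal H\in\mathfrak H$. As in [8], [9], an *attack* $\sigma$ chooses the other messages knowing the protocol, $\nu$, and all current and past observations. It may also use $\omega$, the permutations drawn so far, and its own randomness.

Write $P^\sigma_\nu$ for the resulting law. Let $\mathcal F_t$ be generated by $\omega$ and by the honest observations, permutations and attack randomness up to time $t$. False alarms are measured by
$$\mathrm{ARL}=\inf_{\mathcal H,\sigma}E^\sigma_\infty[\rho]\qquad\text{or}\qquad \mathrm{PFA}_\gamma=\sup_{\mathcal H,\sigma}P^\sigma_\infty(\rho\le\gamma).$$
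For a given honest set, the delays of Pollak and Lorden are
$$\mathrm{ADD}_{\mathcal H}=\sup_{\sigma,\nu}E^\sigma_\nu[\rho-\nu\mid\rho>\nu],\qquad 
\mathrm{EDD}_{\mathcal H}=\sup_{\sigma,\nu}\operatorname{ess\,sup}E^\sigma_\nu[(\rho-\nu)^+\mid\mathcal F_\nu].$$
The first supremum is over pairs with $P^\sigma_\nu(\rho>\nu)>0$. We write $\mathrm{ADD}^\gamma_{\mathcal H}$ when it is further restricted to $\nu\le\gamma$.

### D. Three information numbers

Put $I(\mathcal D)=\sum_{i\in\mathcal D}I_i$. For $\mathcal D\in\mathfrak H$, call $\mathcal R\subseteq\mathcal D$ *impersonable* if $|\mathcal R\cap\mathcal C|\le|\mathcal C\setminus\mathcal D|$ for every class $\mathcal C$. Define
$$J(\mathcal D)=\min_{\mathcal R\text{ impersonable}}I(\mathcal D\setminus\mathcal R),\qquad 
K(\mathcal D)=\min_{\mathcal S\subseteq\mathcal D,\ |\mathcal S|\le F}I(\mathcal D\setminus\mathcal S).\tag{1}$$
Then $I(\mathcal D)\ge J(\mathcal D)\ge K(\mathcal D)>0$.

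We call $\mathcal D$ *nested* if the two minima are attained by some $\mathcal R\subseteq\mathcal S$. Every $\mathcal D$ is nested when there is one class, since both minima then remove the most informative sensors. The same holds when the classes are singletons, and when all KLDs are equal.

Throughout, $N$, $F$, $\mathcal P$ and the densities are fixed, and $\gamma\to\infty$ through the integers. We take $1\le\tau\le\gamma$ and $\gamma^{-a}\le\alpha\le1/2$ for a fixed $a>0$. All $o(1)$ terms are uniform in $\tau$ and $\alpha$.

## III. Proposed Quota Voting Rule

The rule sends one bit per sensor per step and uses no feedback or randomization. Fix $\epsilon\in(0,1/4)$ and put
$$L=\log(\gamma/\alpha),\quad m=\lceil\epsilon L\rceil,\quad \mu=(1-\epsilon)m,\quad\kappa=\lceil L\rceil .$$

Time is cut into *frames* of length $\bar m=m+|\mathfrak H|$. Each frame has $m$ sensing slots, followed by one voting slot for each $\mathcal D\in\mathfrak H$. Sensor $i$ sets $V^i_k=1$ if its LLRs in the sensing slots of frame $k$ sum to at least $\mu I_i$, and $V^i_k=0$ otherwise. It sends $V^i_k\mathbf 1\{i\in\mathcal D\}$ in the voting slot of $\mathcal D$, and $0$ in sensing slots.

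A frame *supports* $\mathcal D$ if, in the voting slot of $\mathcal D$, every class $\mathcal C$ shows at least $|\mathcal D\cap\mathcal C|$ ones. For each $\mathcal D$, let $r_0,\dots,r_3$ be the least positive integers with
$$\begin{aligned}
r_1\mu I(\mathcal D)&\ge\log\tau, & r_2\mu J(\mathcal D)&\ge\log(\gamma/\tau),\\
r_3\mu K(\mathcal D)&\ge\log(1/\alpha)+\epsilon L,\quad & r_0\mu K(\mathcal D)&\ge(1+\epsilon)L.
\end{aligned}\tag{2}$$
The fusion center runs the following steps for every $\mathcal D\in\mathfrak H$ and every starting frame $k$.

1. **Nomination.** If frames $k,\dots,k+r_1-1$ meet more than one epoch, then $k$ is *nominated*. Otherwise, consider the sets $\Pi$ of pseudonyms with $|\Pi\cap\mathcal C|=|\mathcal D\cap\mathcal C|$ for all $\mathcal C$. Such a set *claims* $k$ if all its members show ones in the voting slots of $\mathcal D$ in these frames. Then $k$ is nominated if it is among the first $\kappa$ claims of some $\Pi$ for $\mathcal D$ in that epoch.
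2. **Seconding.** A nominated $k$ is *seconded* if the next $r_2$ frames support $\mathcal D$.
3. **Confirmation.** If $k$ is among the first $\kappa^2$ seconded starts for $\mathcal D$, and the next $r_3$ frames support $\mathcal D$, stop.

As a backup, the fusion center also stops whenever $r_0$ consecutive frames support $\mathcal D$.

The second quota limits the attacker's attempts at confirmation. The lengths $r_1$ and $r_2$ make it unlikely that either quota of the true honest set is used up before the change.

## IV. Analysis of Anonymous Protocols

### A. First order analysis

For $\mathcal H\in\mathfrak H$, define
$$\Delta(\mathcal H)=\frac{\log\tau}{I(\mathcal H)}+\frac{\log(\gamma/\tau)}{J(\mathcal H)}.\tag{3}$$

**Theorem 1.** *In the model of Section II:*

*(a) Every protocol with $\mathrm{ARL}\ge\gamma$ has $\mathrm{ADD}_{\mathcal H}\ge(1-o(1))\Delta(\mathcal H)$ for every $\mathcal H\in\mathfrak H$.*

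*(b) There is a 1-bit protocol with $\mathrm{ARL}\ge\gamma$ and $\mathrm{ADD}_{\mathcal H}\le(1+o(1))\Delta(\mathcal H)$ simultaneously for all $\mathcal H\in\mathfrak H$.*

*Proof:* See Appendix. ∎

The proof of (a) uses one attack, which does not depend on $\nu$, for both the ARL and the delay. The bound therefore holds even if the fusion center is told which sensors are compromised and how they will behave.

An ARL constraint tolerates an early false alarm of constant probability. The next theorem shows that (3) does not depend on this tolerance: a small false alarm probability adds a separate term.

**Theorem 2.** *If $\mathcal H$ is nested, then*
$$\inf_{\mathrm{PFA}_\gamma\le\alpha}\mathrm{ADD}^\gamma_{\mathcal H}\sim\frac{\log\tau}{I(\mathcal H)}+\frac{\log(\gamma/\tau)}{J(\mathcal H)}+\frac{\log(1/\alpha)}{K(\mathcal H)}.\tag{4}$$
*One 1-bit protocol with $\mathrm{PFA}_\gamma\le\alpha$ has $\mathrm{ADD}^\gamma_{\mathcal H}$ at most $1+o(1)$ times the right side for all $\mathcal H\in\mathfrak H$, nested or not.*

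*Proof:* See Appendix. ∎

### B. Worst-case histories

**Theorem 3.** *For every $\mathcal P$, $\tau$ and $\mathcal H\in\mathfrak H$,*
$$\inf_{\mathrm{ARL}\ge\gamma}\mathrm{EDD}_{\mathcal H}\sim\frac{\log\gamma}{K(\mathcal H)},\qquad 
\inf_{\mathrm{PFA}_\gamma\le\alpha}\mathrm{EDD}_{\mathcal H}\sim\frac{\log(\gamma/\alpha)}{K(\mathcal H)}.$$
*These values are attained by the protocols of Theorems 1 and 2, respectively.*

*Proof:* See Appendix. ∎

For identical sensors, non-anonymous links and $|\mathcal H|=N-F$, the first formula is the result of [8], [9]. Since $K$ depends on neither $\mathcal P$ nor $\tau$, Lorden's criterion shows no first-order price of anonymity.

### C. Discussions

Formula (4) divides the required evidence $\log(\gamma/\alpha)$ into three parts. Locating the change within an epoch uses all honest sensors. Singling out the epoch uses those that escape impersonation. The final confidence must survive the removal of any $F$ sensors.

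We next take the worst honest set. Order the sensors so that $I_1\le\dots\le I_N$, and put $\Sigma_k=I_1+\dots+I_k$.

**Corollary 4.** *Suppose the $2F$ most informative sensors lie in one class. Then*
$$\inf_{\mathrm{ARL}\ge\gamma}\max_{\mathcal H}\mathrm{ADD}_{\mathcal H}\sim\frac{\log\tau}{\Sigma_{N-F}}+\frac{\log(\gamma/\tau)}{\Sigma_{N-2F}}.\tag{5}$$
*With non-anonymous links, the corresponding value is $\log\gamma/\Sigma_{N-F}$. If $\log\tau=o(\log\gamma)$, then (5) is attained by the anonymous $M$ voting rule of [12] with $M=N-F$ and thresholds proportional to the KLDs.*

*Proof:* Always $I(\mathcal H)\ge\Sigma_{N-F}$ and $J(\mathcal H)\ge\Sigma_{N-2F}$. Under the hypothesis, both are equalities for $\mathcal H=[N-F]$. With singleton classes, $J=I$. Theorem 1 now gives both values.

The voting rule stops when $N-F$ sensors report that their CUSUM statistics $W^i_t=\max(0,W^i_{t-1})+Z^i_t$ exceed $I_ih$. Take $h=\log(2^{N+1}\gamma)/\Sigma_{N-2F}$. An alarm needs $N-2F$ honest votes, and $P_\infty(W^i_t\ge x)\le e^{-x}$ [8]. Each step therefore has false alarm probability at most $1/(2\gamma)$, which gives $\mathrm{ARL}\ge\gamma$.

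After the change, consider consecutive blocks of $\lceil(1+\epsilon)h\rceil$ steps. In each block, independently, all honest LLR sums exceed their thresholds with probability tending to one. Since $\epsilon$ is arbitrary, the delay is at most $(1+o(1))h$. ∎

The price of full anonymity is thus $\Sigma_{N-F}/\Sigma_{N-2F}$. It equals $F+1$ for $2F+1$ identical sensors, and $1+I_2/I_1$ for $N=3$ and $F=1$. If the most informative type has at least $2F$ members, revealing the type of each sender recovers none of this loss.

Our model gives the sensors no secret keys. On anonymous 1-bit links, keys would not help against an attacker who can overhear.

**Proposition 5.** *Let $\tau=1$ and let the alphabet be $\{0,1\}$. Suppose the attacker sees neither $\omega$ nor any observation, but each compromised sensor overhears the current bit of one honest sensor of its choice. Then Theorem 1(a) still holds.*

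*Proof:* Let $\mathcal R$ attain $J(\mathcal H)$. Pair each $r\in\mathcal R$ with a distinct compromised sensor of its class, which sends the complement of $r$'s bit. The other compromised sensors send $0$.

Each pair contributes exactly one $1$, and $Y_t$ is a uniform arrangement given the class counts. The fusion center's view can therefore be simulated from the observations of $\mathcal H\setminus\mathcal R$ and independent randomness. Apply Theorem 1(a) to that smaller network with $F=0$. ∎

## V. Numerical Results

We evaluate the formulas on a network from [12]. All pre-change laws are $N(0,1)$. Six weak sensors change to $N(0.55,1)$ and four strong sensors change to $N(1,1)$. Let $F=2$. The table lists the limit of the optimal delay divided by $\log\gamma$ under $\mathrm{ARL}\ge\gamma$, as given by Theorems 1 and 3.

| Links and criterion | None compromised | Two weak compromised | Two strong compromised |
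|---|---|---|---|
| Non-anonymous, ADD | 0.344 | 0.384 | 0.524 |
| One class, $\tau\approx\sqrt\gamma$, ADD | 0.344 | 0.503 | 0.813 |
| Types revealed, $\tau=1$, ADD | 0.344 | 0.434 | 1.102 |
| One class, $\tau=1$, ADD | 0.344 | 0.623 | 1.102 |
| Any links, EDD | 0.524 | 0.623 | 1.102 |

When two strong sensors are compromised, anonymity more than doubles the optimal delay, whether or not types are revealed.

## VI. Conclusions

For a fixed heterogeneous network with a compromised minority and no secret keys, we determined the optimal first-order Pollak delay as a function of the anonymity classes and the pseudonym lifetime. One bit per step suffices, and larger messages cannot substitute for persistent identities.

Three questions remain open. For non-nested sets, our bounds need not agree when $\log(1/\alpha)$ is comparable to $\log\gamma$. The converse does not cover attackers who cannot eavesdrop. Finally, the rule enumerates all candidate honest sets, so growing networks need another design.

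## Appendix

We use two facts about a sum $\Lambda$ of LLRs of independent samples. If the samples are pre-change, then $Ee^\Lambda=1$, so
$$P(\Lambda\ge x)\le e^{-x}\quad\text{for all real }x.\tag{6}$$
If there are $O(L)$ samples, all post-change, the strong law gives
$$\Lambda=E\Lambda+o_P(L),\tag{7}$$
uniformly in the number of samples.

### A. Proof of Theorems 1 and 2

Both theorems follow from two lemmas, proved in the next two subsections.

**Lemma 1.** *If $\epsilon\to0$ slowly enough, the quota voting rule has $\mathrm{PFA}_\gamma\le\alpha$ for large $\gamma$. For every $\mathcal H\in\mathfrak H$, it satisfies*
$$\mathrm{ADD}^\gamma_{\mathcal H}\le(1+o(1))\Big[\Delta(\mathcal H)+\frac{\log(1/\alpha)}{K(\mathcal H)}\Big],\qquad \mathrm{EDD}_{\mathcal H}\le(1+o(1))\frac{L}{K(\mathcal H)}.$$

**Lemma 2.** *Let $\mathcal R\subseteq\mathcal S\subseteq\mathcal H$, with $\mathcal R$ impersonable and $|\mathcal S|\le F$. Put*
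$$\Gamma=\frac{\log\tau}{I(\mathcal H)}+\frac{\log(\gamma/\tau)}{I(\mathcal H\setminus\mathcal R)}+\frac{\log(1/\alpha)}{I(\mathcal H\setminus\mathcal S)}.$$

*(i) If $\mathrm{PFA}_\gamma\le\alpha$, then $\mathrm{ADD}^\gamma_{\mathcal H}\ge(1-o(1))\Gamma$.*

*(ii) If $\mathrm{ARL}\ge\gamma$, then $\mathrm{ADD}_{\mathcal H}\ge(1-o(1))\Gamma$, with $\alpha=1$ in $\Gamma$.*

Theorem 2 follows from Lemma 1 and from Lemma 2(i) applied to nested minimizers in (1). Theorem 1(a) is Lemma 2(ii) with $\mathcal S=\mathcal R$ attaining $J(\mathcal H)$.

For Theorem 1(b), take the rule of Lemma 1 with horizon $2\gamma$ and $\alpha=1/2$, and stop at time $2\gamma$ at the latest. Its ARL is at least $2\gamma\cdot\frac12$. Only change times $\nu<2\gamma$ enter its delay, which is at most $(1+o(1))\Delta(\mathcal H)$. ∎

### B. Proof of Lemma 1

Fix $\epsilon$. The integers $r_j$ are then bounded as $\gamma\to\infty$. Nominations and secondings are defined on the whole message stream, regardless of stopping.

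*Step 1: support before the change.* Let $\mathcal B$ be the compromised set, and suppose frame $k$ supports $\mathcal D$. Let $\mathcal S$ consist of the sensors of $\mathcal D$ that are compromised or have $V^i_k=0$. Counting the ones in class $\mathcal C$ gives
$$|\mathcal D\cap\mathcal C|\le|(\mathcal D\setminus\mathcal S)\cap\mathcal C|+|\mathcal B\cap\mathcal C|.$$
Hence $|\mathcal S\cap\mathcal C|\le|\mathcal B\cap\mathcal C|$ for all $\mathcal C$. In particular $|\mathcal S|\le F$, and $\mathcal S$ is impersonable if $\mathcal D$ is the true honest set.

Every sensor of $\mathcal D\setminus\mathcal S$ is honest and voted $1$. For a frame ending by time $\nu$, (6) and a union bound over $\mathcal S$ give, under any attack,
$$P(\text{frame }k\text{ supports }\mathcal D\mid\mathcal F_{(k-1)\bar m})\le
\begin{cases}2^Ne^{-\mu K(\mathcal D)}&\text{for all }\mathcal D,\\ 2^Ne^{-\mu J(\mathcal H)}&\text{for }\mathcal D=\mathcal H.\end{cases}\tag{8}$$

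*Step 2: false alarms.* Each $\mathcal D$ begins at most $\kappa^2$ confirmations, each at a stopping time at the end of a frame. By (2) and (8), each succeeds with probability at most $2^{Nr_3}\alpha e^{-\epsilon L}$.

The backup for $\mathcal D$ fires by time $\gamma$ with probability at most $\gamma2^{Nr_0}e^{-(1+\epsilon)L}=2^{Nr_0}\alpha e^{-\epsilon L}$. Summing over $\mathcal D$ gives $\mathrm{PFA}_\gamma=O(\kappa^2e^{-\epsilon L})\,\alpha$, which is at most $\alpha$ for large $\gamma$.

*Step 3: Lorden delay.* Take $\mathcal D=\mathcal H$, and let $k=\lceil\nu/\bar m\rceil+1$ be the first wholly post-change frame. Group the frames from $k$ onward into blocks of $r_0$. Let $T$ be the index of the first block in which all honest votes are $1$.

The variable $T$ is geometric and independent of $\mathcal F_\nu$. Its success probability tends to one by (7). The backup ensures
$$(\rho-\nu)^+\le\bar m(1+r_0T).\tag{9}$$
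Therefore $\mathrm{EDD}_{\mathcal H}\le(1+O(\epsilon)+o(1))L/K(\mathcal H)$.

*Step 4: the first quota.* Let $\nu\le\gamma$, and suppose frames $k,\dots,k+r_1-1$ lie in one epoch. Let $\Pi^*$ be the pseudonyms of $\mathcal H$ in that epoch. The claims of $\Pi^*$ for $\mathcal H$ depend only on honest votes.

There are at most $\tau$ earlier starts in the epoch. Each one whose $r_1$ frames are pre-change is claimed by $\Pi^*$ with probability at most $e^{-r_1\mu I(\mathcal H)}\le1/\tau$. At most $r_1$ earlier starts are not of this kind. By Markov's inequality, $\Pi^*$ has $\kappa$ or more earlier claims with probability at most $(1+r_1)/\kappa$.

*Step 5: the second quota.* For large $\gamma$, the nomination frames of all starts before $k$ lie in $[1,2\gamma]$. This interval meets at most $3\gamma/\tau$ epochs. Each epoch boundary produces at most $r_1$ nominations for $\mathcal H$, and each epoch at most $2^N\kappa$ more.

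By (2) and (8), a nominated start whose seconding frames are pre-change is seconded with conditional probability at most $2^{Nr_2}\tau/\gamma$. At most $r_1+r_2$ starts before $k$ have seconding frames extending beyond $\nu$. The expected number of seconded starts before $k$ is therefore at most
$$3(r_1+2^N\kappa)2^{Nr_2}+r_1+r_2=O(\kappa).$$
Their number reaches $\kappa^2$ with probability $O(1/\kappa)$.

*Step 6: Pollak delay.* Let $\Omega$ be the event that neither quota is exhausted by starts before $k$, and that all honest votes are $1$ in the $r_1+r_2+r_3$ frames from $k$ onward. By Steps 4 and 5 and (7), $P^\sigma_\nu(\Omega^c)=o(1)$, uniformly in $\sigma$ and $\nu\le\gamma$.

On $\Omega$ we have $\rho-\nu\le(r_1+r_2+r_3+1)\bar m$. By (9) and the Cauchy–Schwarz inequality, $E^\sigma_\nu[(\rho-\nu)^+;\Omega^c]=o(L)$.

An attack designed for a given $\nu$ can also be run when there is no change. Step 2 thus gives $P^\sigma_\nu(\rho>\nu)\ge1/2$, and so
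$$\mathrm{ADD}^\gamma_{\mathcal H}\le(r_1+r_2+r_3+1)\bar m+o(L)\le\Delta(\mathcal H)+\frac{\log(1/\alpha)}{K(\mathcal H)}+O(\epsilon L)+o(L).$$
The first two terms on the right sum to at least $L/I([N])$, and the constant in $O(\epsilon L)$ depends only on the network. Letting $\epsilon\to0$ slowly proves the lemma. ∎

### C. Proof of Lemma 2

*Step 1: parameters.* Fix $\epsilon\in(0,1/4)$, and put $L=\log(\gamma/\alpha)$, with $\alpha=1$ in case (ii). Let
$$\delta=\frac{\epsilon\min_iI_i}{4I([N])},\qquad \mathcal H_1=\mathcal H,\quad\mathcal H_2=\mathcal H\setminus\mathcal R,\quad\mathcal H_3=\mathcal H\setminus\mathcal S.$$
Set $y_0=0$, $y_3=(1-\epsilon)L$, and
$$y_1=\min\{\log\tau+\epsilon L,\ y_3\},\qquad y_2=\min\{\log\gamma+\epsilon L,\ y_3\}.$$
Put $n_j=\lfloor(y_j-y_{j-1})/I(\mathcal H_j)\rfloor$ and $n=n_1+n_2+n_3$. The numbers $y_1,y_2,y_3$ are within $\epsilon L$ of $\log\tau,\log\gamma,L$, respectively. Hence $n\ge(1-O(\epsilon))\Gamma$ for large $\gamma$, and it suffices to show that the delay exceeds $(1-\epsilon)n$.

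If $y_2=y_3$, replace $\mathcal S$ by $\mathcal R$. If $y_1=y_3$, replace both sets by $\emptyset$. Neither replacement changes any $n_j$. With $\mathcal Q=\mathcal S\setminus\mathcal R$, we now have
$$\mathcal R\ne\emptyset\Rightarrow y_1=\log\tau+\epsilon L<y_3,\qquad \mathcal Q\ne\emptyset\Rightarrow y_2=\log\gamma+\epsilon L.\tag{10}$$
In case (ii), $\mathcal Q=\emptyset$.

Divide time into *periods* of length $\tau'$, where $\tau'=\tau\lceil n/\tau\rceil$ if $\mathcal R\neq\emptyset$ and $\tau'=n$ otherwise. Each period begins with $q=\lfloor\tau'/n\rfloor\ge1$ consecutive *windows* of length $n$. Thus $\tau'\le2qn$, and successive windows start at most $2n$ apart. Each window has three *phases*, of lengths $n_1,n_2,n_3$.

*Step 2: two attacks.* Give each $r\in\mathcal R$ a distinct *twin* $\tilde r\notin\mathcal H$ in its class, and let $\tilde{\mathcal R}$ be the set of twins. Both attacks are described through an array $x=(x^i_t)$ of samples.

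A sensor $i\notin\tilde{\mathcal R}$ applies its own encoder to row $i$. The twin $\tilde r$ applies the encoder of $r$ to a spliced record: row $r$ before the current period, and row $\tilde r$ within it. Rows of honest sensors are their observations. The other rows are generated by the attacker.

Let $\Lambda^w_j(\mathcal A)$ be the sum of the LLRs in rows $\mathcal A$ during phase $j$ of window $w$, where row $\tilde r$ uses $g_r/f_r$. Define the sets of arrays
$$A_w=\{\Lambda^w_1(\tilde{\mathcal R}\cup\mathcal H_2)\ge y_1-\delta L\},\qquad 
A'_w=A_w\cap\{\Lambda^w_2(\mathcal H_2)\ge y_2-y_1-\delta L\}.$$

- **Attack $\sigma$** controls $[N]\setminus\mathcal H$. Row $\tilde r$ is drawn from $g_r$ in phases 2 and 3 of every window $w$ for which $A_w$ occurs, and from $f_r$ at all other times. Every other compromised row $i$ is drawn from $f_i$.
- **Attack $\sigma'$** controls $\tilde{\mathcal R}\cup\mathcal Q$, a set of size $|\mathcal S|\le F$. The twins act as in $\sigma$. Row $i\in\mathcal Q$ is drawn from $g_i$ in phase 3 of every window $w$ for which $A'_w$ occurs, and from $f_i$ at all other times.

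Both attacks are causal and ignore $\nu$. Under both, the array is independent of the seed and the permutations. If $\mathcal Q=\emptyset$, the array has the same law under $P^\sigma_\infty$ and $P^{\sigma'}_\infty$.

*Step 3: exchanging sensors with their twins.* Fix a window $w$ occupying times $\nu+1,\dots,\nu+n$, and truncate the array at time $\nu+n$. Put
$$E_w=\{\nu<\rho\le\nu+n\},\qquad\psi(x)=P(E_w\mid x).$$
The function $\psi$ is the same under both attacks, because they turn the array into messages in the same way.

Let $\theta x$ be the array obtained by exchanging rows $r$ and $\tilde r$, for all $r\in\mathcal R$, within the period containing $w$. We claim that
$$\psi(\theta x)=\psi(x).\tag{11}$$
This is trivial if $\mathcal R=\emptyset$. Otherwise the period is a union of epochs, and throughout it $\theta$ exchanges the two records fed to the encoder of $r$. Compose the permutation of each of these epochs with the transpositions $(r\ \tilde r)$. By induction on time, this restores every $Y_t$, also in the presence of feedback. The transpositions preserve classes, so the law of the permutations is unchanged. This proves (11).

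*Step 4: a likely set of arrays.* Put $\ell=\sum_{j=1}^3\Lambda^w_j(\mathcal H_j)$ and $u=(1-\epsilon/2)L$. Let $G_w$ be the set of arrays $x$ satisfying the following conditions.

- **(G1)** If $\mathcal R\ne\emptyset$, then neither $x$ nor $\theta x$ lies in $A_v$ for any earlier window $v$ of the same period.
- **(G2)** If $\mathcal R\ne\emptyset$, then $x\notin A_w$.
- **(G3)** If $\mathcal Q\ne\emptyset$, then $\theta x\notin A'_v$ for every earlier window $v$.
- **(G4)** $\theta x\in A'_w$ and $\ell(x)\le u$.

We show that
$$P^\sigma_\nu(G_w^c)\le\eta=o(1),\tag{12}$$
uniformly over windows with $\nu\le\gamma$, and over all windows when $\mathcal Q=\emptyset$.

For an earlier window $v$, the entries that determine $A_v$ and $A'_v$, in either $x$ or $\theta x$, are independent pre-change samples. There are at most $\tau$ earlier windows in the period. By (6) and (10), (G1) fails with probability at most $2\tau e^{-y_1+\delta L}=2e^{-(\epsilon-\delta)L}$. Likewise, (G3) fails with probability at most $\gamma e^{-y_2+2\delta L}=e^{-(\epsilon-2\delta)L}$.

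For (G2), note that $y_1\ge\epsilon L$. When $\mathcal R\neq\emptyset$, (7) therefore gives
$$\Lambda^w_1(\mathcal H_2)\le y_1-\frac{y_1I(\mathcal R)}{I(\mathcal H)}+o_P(L)\le y_1-4\delta L+o_P(L).$$
The twins draw pre-change samples in phase 1, so $\Lambda^w_1(\tilde{\mathcal R})\le\delta L$ except with probability at most $e^{-\delta L}$. Hence $P^\sigma_\nu(A_w)=o(1)$.

Finally, (7) gives $\Lambda^w_j(\mathcal H_j)=y_j-y_{j-1}+o_P(L)$ for $j=1,2,3$. The condition $\theta x\in A'_w$ says that these sums are at least $y_j-y_{j-1}-\delta L$ for $j=1,2$. Also $\ell=y_3+o_P(L)$. Thus (G4) holds with probability $1-o(1)$, which proves (12).

*Step 5: change of measure.* Let $\bar P$ be the law under which all entries are independent and pre-change. It is invariant under $\theta$. Finite KLDs imply that each post-change law is absolutely continuous with respect to its pre-change law. Under $P^\sigma_\nu$ and $P^{\sigma'}_\infty$, the array therefore has the $\bar P$-densities
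$$p=\exp\Big\{\sum_{j=1}^3\Lambda^w_j(\mathcal H)+\sum_{v\le w}\mathbf 1_{A_v}(\Lambda^v_2+\Lambda^v_3)(\tilde{\mathcal R})\Big\},$$
$$p'=\exp\Big\{\sum_{v\le w}\Big[\mathbf 1_{A_v}(\Lambda^v_2+\Lambda^v_3)(\tilde{\mathcal R})+\mathbf 1_{A'_v}\Lambda^v_3(\mathcal Q)\Big]\Big\},$$
respectively, with the convention $0\cdot(-\infty)=0$.

Let $c(x)$ be the factor contributed by the twins in earlier periods. It is unaffected by $\theta$. For $x\in G_w$, with all sums evaluated at $x$,
$$p(x)=c(x)\exp\Big\{\sum_{j=1}^3\Lambda^w_j(\mathcal H)\Big\},\qquad 
p'(\theta x)=c(x)\exp\big\{\Lambda^w_2(\mathcal R)+\Lambda^w_3(\mathcal S)\big\}.$$
Hence $p(x)=e^{\ell(x)}p'(\theta x)\le e^up'(\theta x)$ on $G_w$. By (11) and the invariance of $\bar P$,
$$P^\sigma_\nu(E_w\cap G_w)=\int_{G_w}\psi p\,d\bar P\le e^u\int\psi(\theta x)p'(\theta x)\,d\bar P(x)=e^uP^{\sigma'}_\infty(E_w).\tag{13}$$

Suppose now that the delay in the lemma is at most $(1-\epsilon)n$. Since $\sigma$ ignores $\nu$, Markov's inequality gives
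$$P^\sigma_\nu(E_w)\ge\epsilon P^\sigma_\nu(\rho>\nu)=\epsilon P^\sigma_\infty(\rho>\nu).\tag{14}$$
This holds for $\nu\le\gamma$ in case (i), and for all windows in case (ii).

*Step 6: case (i).* At least $\gamma/(4n)$ windows have $\nu\le\gamma/2$. For large $\gamma$ they all end by time $\gamma$, since $n=O(\log\gamma)$. For each of them, $P^\sigma_\infty(\rho>\nu)\ge1/2$. By (12)–(14), $P^{\sigma'}_\infty(E_w)\ge\epsilon e^{-u}/4$ for large $\gamma$. The events $E_w$ are disjoint, so
$$\alpha\ge P^{\sigma'}_\infty(\rho\le\gamma)\ge\frac{\epsilon\gamma e^{-u}}{16n}=\alpha\,\frac{\epsilon e^{\epsilon L/2}}{16n}.$$
This is impossible for large $\gamma$, because $n=O(L)$.

*Step 7: case (ii).* Here $\mathcal Q=\emptyset$, so $\rho$ has the same law under $P^{\sigma'}_\infty$ and $P^\sigma_\infty$. Put $s_k=P^\sigma_\infty(\rho>k\tau')$.

Let $w$ be a window in the period following time $k\tau'$. The event $G_w$ depends only on the entries of that period, so it is independent of $\{\rho>k\tau'\}$ under $P^\sigma_\nu$. By (12) and (14),
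$$P^\sigma_\nu(E_w\cap G_w)\ge\epsilon s_{k+1}-\eta s_k.$$
Summing (13) over the $q$ windows of the period gives
$$s_k-s_{k+1}\ge qe^{-u}(\epsilon s_{k+1}-\eta s_k).$$
Once $\eta\le\epsilon/4$, either $s_{k+1}\le s_k/2$ or $s_k-s_{k+1}\ge\epsilon qe^{-u}s_k/4$. Thus $s_k$ decays geometrically, and
$$E^\sigma_\infty[\rho]\le\tau'\sum_{k\ge0}s_k\le\max\Big\{2\tau',\ \frac{4\tau'e^u}{\epsilon q}\Big\}\le\max\Big\{2\tau',\ \frac{8n\gamma^{1-\epsilon/2}}{\epsilon}\Big\}.$$
By (10) and the definition of $\tau'$, we have $\tau'\le\gamma^{1-2\epsilon}+n$. The right side is therefore $o(\gamma)$, which contradicts $\mathrm{ARL}\ge\gamma$.

In both cases the delay exceeds $(1-\epsilon)n$ for large $\gamma$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### D. Proof of Theorem 3

The upper bounds follow from Lemma 1, with the truncation of Subsection A in the ARL case. The lower bounds adapt the reverse attack of [9].

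Let $\mathcal S$ attain $K(\mathcal H)$. Define $\hat P_\nu$ by running every encoder on the following samples:

- Sensors in $\mathcal S$ always receive post-change samples.
- Sensors outside $\mathcal H$ always receive pre-change samples.
- Sensors in $\mathcal H\setminus\mathcal S$ change at time $\nu$.

The law $\hat P_\infty$ arises with no change when $\mathcal S$ is compromised. Hence $\rho$ meets the false alarm constraint under $\hat P_\infty$.

Regard $\rho$ as a rule for the honest network $\mathcal H\setminus\mathcal S$, with all other randomness placed in the seed. Apply Lemma 2 to this network with $F=0$. It gives a $\nu$ such that
$$\hat E_\nu[\rho-\nu\mid\rho>\nu]\ge(1-o(1))\frac{L}{K(\mathcal H)},$$
where $L=\log\gamma$ or $L=\log(\gamma/\alpha)$, according to the constraint.

Let $\sigma_0$ be the attack in which the sensors outside $\mathcal H$ always feed pre-change samples to their encoders. On $\mathcal F_\nu$, the law $\hat P_\nu$ is absolutely continuous with respect to $P^{\sigma_0}_\nu$. Given $\mathcal F_\nu$, the future has the same law under both. Therefore
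$$\hat E_\nu[(\rho-\nu)^+]\le\mathrm{EDD}_{\mathcal H}\,\hat P_\nu(\rho>\nu),$$
and the lower bounds follow. ∎
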